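# A Short Proof of the Condition-Measure Bounds for the Central Trajectory of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d=(A,b,c)$ be the data of a standard-form linear program in $n$ variables that is strictly primal and dual feasible, with distance to ill-posedness $\rho(d)>0$ and condition number $\mathcal C(d)=\|d\|/\rho(d)$. For $\mu>0$, let $(x,y,s)$ be the point of the central trajectory with parameter $\mu$, and put $\mathcal K_\mu(d)=\mathcal C(d)^2+\mu n/\rho(d)$. Nunez and Freund proved that $x$ and $y$ have norm at most $\mathcal K_\mu(d)$. They also proved that a change of size $\delta\le\alpha\rho(d)$ in the data, where $0<\alpha<1$, moves $x$ and $y$ by at most
$$g\,\delta\,\frac{\mathcal C(d)^2\mathcal K_\mu(d)^5(\mu+\|d\|)}{\mu^2(1-\alpha)^6},$$
where $g$ depends on the norms used.

We derive both results from one elementary lemma, with no matrix inverses, eigenvalues, or projections. Under the same hypotheses, and for arbitrary norms, the argument gives the smaller bound
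$$20\,\delta\,\frac{\mathcal K_\mu(d)^3}{\mu(1-\alpha)^4}.$$
An example shows that the order of this bound in $\mu$ cannot be improved in general, either as $\mu\to0$ or as $\mu\to\infty$.

## 1 Introduction, notation, and definitions

A data instance $d=(A,b,c)$, with $A\in\Re^{m\times n}$, $b\in\Re^m$, and $c\in\Re^n$, determines for each $\mu>0$ a pair of logarithmic barrier problems
$$\begin{aligned}
(P_\mu(d)):&\quad \min\{c^Tx+\mu p(x): Ax=b,\ x>0\},\\
(D_\mu(d)):&\quad \max\{b^Ty-\mu p(s): A^Ty+s=c,\ s>0\},
\end{aligned}$$
where $p(u)=-\sum_j\ln u_j$. As $\mu$ varies, their optimal solutions trace out the central trajectory. Nunez and Freund [6] showed that Renegar's condition number controls the size of these solutions and their response to changes in $d$. Our aim is a short proof of their main perturbation theorem, [6, Theorem 4.1], together with the size theorem on which it rests, [6, Theorem 3.1].

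We use the notation of [6], and our references follow the numbering of the 1996 version. Fix arbitrary norms on $\Re^n$ and $\Re^m$. Both are written $\|\cdot\|$, and their duals are written $\|\cdot\|_*$. Matrices carry the operator norm, so $\|A^Ty\|_*\le\|A\|\|y\|_*$, and a rank-one matrix satisfies $\|gf^T\|=\|g\|\|f\|_*$. For data instances, and for pairs $z=(x,y)\in\Re^n\times\Re^m$, put
$$\|d\|=\max\{\|A\|,\|b\|,\|c\|_*\},\qquad \|z\|=\max\{\|x\|,\|y\|_*\}.$$

The instances for which both barrier problems are feasible form the set
$$\mathcal F=\{(A,b,c): Ax=b,\ x>0,\ A^Ty<c\ \text{ for some }(x,y)\}.$$
The only fact about the barrier problems that we take from the literature is their classical optimality condition (see Wright [11, Chapter 2]). If $d\in\mathcal F$ and $\mu>0$, both problems attain their optima, and $x$ and $(y,s)$ are both optimal exactly when
$$Ax=b,\qquad A^Ty+s=c,\qquad x,s>0,\qquad x_js_j=\mu\quad(j=1,\dots,n).\tag{1}$$
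We call such a triple a *central point* of $(d,\mu)$. It satisfies $c^Tx-b^Ty=x^Ts=\mu n$.

The *distance to ill-posedness* $\rho(d)$ is the distance from $d$ to the boundary of $\mathcal F$. When $\rho(d)>0$, define
$$\mathcal C(d)=\frac{\|d\|}{\rho(d)},\qquad \mathcal K_\mu(d)=\mathcal C(d)^2+\frac{\mu n}{\rho(d)}.$$
We abbreviate $\rho(d)$, $\mathcal C(d)$, and $\mathcal K_\mu(d)$ to $\rho$, $\mathcal C$, and $\mathcal K$. Since $\rho$ is the distance to a set, $\rho(\bar d)\ge\rho(d)-\|\bar d-d\|$. Since a segment from $\mathcal F$ to its complement meets the boundary,
$$\rho(d)\le\|d'-d\|\qquad\text{whenever } d\in\mathcal F \text{ and } d'\notin\mathcal F.\tag{2}$$
Taking $d'=0$ shows that $\mathcal K\ge\mathcal C\ge1$ for $d\in\mathcal F$ with $\rho(d)>0$.

Renegar [8, 9] introduced $\rho(d)$ and $\mathcal C(d)$ and used them to bound solutions and optimal values of conic linear programs. Freund and Vera [2] characterized the distance to ill-posedness through auxiliary optimization problems. The inequalities (3) below, and their proof by rank-one perturbations, belong to this line of work.

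Nunez and Freund [6] prove their size theorem by constructing six such perturbations in three cases. For their perturbation theorem they subtract two copies of (1) and solve for the differences. This brings in the inverse of $AX\bar XA^T$, where $X$ and $\bar X$ are the diagonal matrices of the two primal solutions. Estimating the resulting formulas takes lower bounds on the coordinates of both solutions, an eigenvalue bound for $AA^T$, a projection argument, and several constants relating different norms. In [7] the same authors obtain condition-measure bounds for semidefinite programs.

Holder, Sturm, and Zhang [4] and Sturm and Zhang [10] study the sensitivity of the trajectory with attention to its limit as $\mu\to0$. Yıldırım and Wright [12] relate the cost of warm starts to conditioning, and Harish [3] gives local-norm sensitivity bounds for second-order cone programs. Cummins, Santamaria, and O'Donoghue [1, Proposition 4.4] bound the distance to a regularized central path by pairing the error with the residual. Their regularization makes the path equations strongly monotone.

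Our proof starts from the same subtracted equations as [6], but does not solve them. We pair the error with the residual, which is the standard monotonicity argument. For the unregularized trajectory this bounds the *relative* changes in the coordinates of $x$ and $s$. As in the familiar Dikin ellipsoid argument (see [5]), it follows that the changes in $x$ and $s$ become nonnegative when a suitable multiple of the original point is added. The step we believe to be new is to apply the size estimate again, to this shifted difference. That step replaces all the matrix estimates described above. We know of no earlier proof of the perturbation theorem that avoids them.

Section 2 contains the size estimate, Lemma 2.1, and Section 3 deduces the size theorem from it. Section 4 proves the perturbation bound, Theorem 4.1, and checks that it implies [6, Theorem 4.1] with the original constants. Section 5 is a supplement that recovers the companion theorem of [6] on changes in $\mu$. We do not treat the results of [6] on optimal values or analytic centers.

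## 2 A property of the distance to ill-posedness

The following lemma bounds a primal-dual pair that satisfies the sign constraints but need not satisfy the equations.

**Lemma 2.1** *Let $d=(A,b,c)\in\mathcal F$ with $\rho(d)>0$. Suppose that $u,w\in\Re^n$, $v\in\Re^m$, and $\beta,\gamma\ge0$ satisfy*
$$u\ge0,\qquad w\ge0,\qquad \|Au\|\le\beta,\qquad \|A^Tv+w\|_*\le\beta,\qquad c^Tu-b^Tv\le\gamma.$$
*Then*
$$\|(u,v)\|\le\frac{\mathcal C(d)\,\beta+\gamma}{\rho(d)}.$$

**Proof:** We first show that, for all $u,w\ge0$ and all $v$,
$$\rho\|u\|\le\max\{\|Au\|,\ c^Tu\},\qquad \rho\|v\|_*\le\max\{\|A^Tv+w\|_*,\ -b^Tv\}.\tag{3}$$

For the first inequality, assume $u\ne0$ and let $t$ be its right-hand side. Choose $f$ with $f^Tu=1$ and $\|f\|_*=1/\|u\|$, and put $A'=A-(Au)f^T$ and $c'=c-tf$. Then $A'u=0$ and $(c')^Tu\le0$. As $u$ is nonnegative and nonzero, $(A')^Ty<c'$ has no solution. Thus $(A',b,c')\notin\mathcal F$, and (2) gives $\rho\le t/\|u\|$.

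For the second, assume $v\neq0$ and let $t$ be any number larger than its right-hand side. Choose $g$ with $g^Tv=1$ and $\|g\|=1/\|v\|_*$, and put $A'=A-g(A^Tv+w)^T$ and $b'=b+tg$. Then $(A')^Tv=-w\le0$ and $(b')^Tv>0$, so $A'x=b'$ has no solution $x>0$. Thus $(A',b',c)\notin\mathcal F$, and (2) gives $\rho\le t/\|v\|_*$. This proves (3).

If $c^Tu<0$, then (3) gives $\|u\|\le\beta/\rho$, and so $-c^Tu\le\mathcal C\beta$. The last inequality is trivial if $c^Tu\ge0$. In the same way, $b^Tv\le\mathcal C\beta$. Since $c^Tu-b^Tv\le\gamma$, both $c^Tu$ and $-b^Tv$ are at most $\mathcal C\beta+\gamma$. So is $\beta$, and the lemma follows from (3).
**q.e.d.**

## 3 Bounds on sizes of solutions along the central trajectory

The size theorem is a special case of the lemma.

**Theorem 3.1** (Nunez and Freund [6, Theorem 3.1]) *Let $d\in\mathcal F$ with $\rho(d)>0$, and let $\mu>0$. Every central point $(x,y,s)$ of $(d,\mu)$ satisfies*
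$$\|x\|\le\mathcal K_\mu(d),\qquad \|y\|_*\le\mathcal K_\mu(d),\qquad \|s\|_*\le2\|d\|\mathcal K_\mu(d).$$

**Proof:** Apply Lemma 2.1 to $(u,v,w)=(x,y,s)$ with $\beta=\|d\|$ and $\gamma=\mu n$. This gives the first two bounds. Then $\|s\|_*=\|c-A^Ty\|_*\le\|d\|(1+\mathcal K)\le2\|d\|\mathcal K$.
**q.e.d.**

**Remark 1** The lower bounds of [6, Theorem 3.2] follow from the bound on $\|s\|_*$, as they do there, because $\|x\|\ge\mu n/\|s\|_*$ and $x_j=\mu/s_j$. We will not need them.

## 4 Bounds on changes in solutions under perturbation of the data

We now state the main result.

**Theorem 4.1** *Let $d\in\mathcal F$ with $\rho(d)>0$, let $\mu>0$ and $\alpha\in(0,1)$, and suppose that $\|\bar d-d\|\le\delta\le\alpha\rho(d)$. Then $\bar d\in\mathcal F$. If $(x,y,s)$ and $(\bar x,\bar y,\bar s)$ are central points of $(d,\mu)$ and $(\bar d,\mu)$, respectively, then*
$$\max\{\|\bar x-x\|,\ \|\bar y-y\|_*\}\le20\,\delta\,\frac{\mathcal K_\mu(d)^3}{\mu(1-\alpha)^4}$$
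*and*
$$\|\bar s-s\|_*\le20\,\delta\,\frac{\mathcal K_\mu(d)^3(\mu+\|d\|)}{\mu(1-\alpha)^4}.$$

The constant 20 is the same for all norms and all dimensions. The proof bounds the distance between the two points in terms of its own square root, and then solves that inequality.

**Proof of Theorem 4.1:** Write $z=(x,y)$ and $\bar z=(\bar x,\bar y)$. Let $\Delta$ denote a barred quantity minus the unbarred one, so that $\Delta x=\bar x-x$, $\Delta A=\bar A-A$, and so on.

*Step 1: the residuals.* By (2), $\bar d\in\mathcal F$. Also $\rho(\bar d)\ge(1-\alpha)\rho$ and $\|\bar d\|\le(1+\alpha)\|d\|\le\|d\|/(1-\alpha)$. Theorem 3.1 therefore gives
$$\|z\|\le\mathcal K,\qquad \|\bar z\|\le\mathcal K_\mu(\bar d)\le\frac{\mathcal K}{(1-\alpha)^4}.$$
Put $\epsilon=2\delta\mathcal K/(1-\alpha)^4$. Subtracting the linear equations in (1) for the two instances, and using that both duality gaps equal $\mu n$, we obtain
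$$\begin{aligned}
\|A\Delta x\|&=\|\Delta b-\Delta A\,\bar x\|\le\epsilon,\\
\|A^T\Delta y+\Delta s\|_*&=\|\Delta c-\Delta A^T\bar y\|_*\le\epsilon,\\
c^T\Delta x-b^T\Delta y&=\Delta b^T\bar y-\Delta c^T\bar x\le\epsilon.
\end{aligned}\tag{4}$$

*Step 2: the relative changes.* Since $x_js_j=\bar x_j\bar s_j=\mu$,
$$\frac{(\Delta x_j)^2}{x_j\bar x_j}=\frac{(\Delta s_j)^2}{s_j\bar s_j}=-\frac{\Delta x_j\Delta s_j}{\mu}\qquad(j=1,\dots,n).\tag{5}$$
By (4),
$$-\Delta x^T\Delta s=\Delta y^T(A\Delta x)-\Delta x^T(A^T\Delta y+\Delta s)\le2\epsilon\|\Delta z\|.$$
Put $\eta=\sqrt{2\epsilon\|\Delta z\|/\mu}$. The $n$ numbers in (5) are nonnegative and have sum at most $\eta^2$, so each is at most $\eta^2$. If $\Delta x_j<0$, then $(\Delta x_j)^2\le\eta^2x_j\bar x_j\le\eta^2x_j^2$, and the same reasoning applies to $s$. Hence
$$\Delta x+\eta x\ge0,\qquad \Delta s+\eta s\ge0.\tag{6}$$

*Step 3: the size estimate again.* By (1), (4), and (6), Lemma 2.1 applies to
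$$(u,v,w)=(\Delta x,\Delta y,\Delta s)+\eta\,(x,y,s),\qquad \beta=\epsilon+\eta\|d\|,\qquad \gamma=\epsilon+\eta\mu n.$$
It gives $\|\Delta z+\eta z\|\le\eta\mathcal K+(\mathcal C+1)\epsilon/\rho$. Now $\|z\|\le\mathcal K$, and $\mathcal K^2\ge2\mathcal C^2\mu n/\rho\ge(\mathcal C+1)\mu/\rho$. Therefore
$$\|\Delta z\|\le2\eta\mathcal K+\frac{\epsilon\mathcal K^2}{\mu}
=\sqrt{\|\Delta z\|\cdot\frac{8\epsilon\mathcal K^2}{\mu}}+\frac{\epsilon\mathcal K^2}{\mu}
\le\frac{\|\Delta z\|}{2}+\frac{5\epsilon\mathcal K^2}{\mu},$$
where the last step is the arithmetic-geometric mean inequality. Thus $\|\Delta z\|\le10\epsilon\mathcal K^2/\mu$, which is the first assertion. The second follows from (4):
$$\|\Delta s\|_*\le\epsilon+\|d\|\|\Delta z\|\le\frac{10\epsilon\mathcal K^2(\mu+\|d\|)}{\mu}.$$
**q.e.d.**

To compare Theorem 4.1 with the statement in [6], we recall the constants used there. Let $m_0$ and $M_0$ be the minimum and maximum of $\|v\|_*$ on $\{v\in\Re^n:\|v\|_\infty=1\}$. Let $m_2,M_2$ and $m_3,M_3$ be the minimum and maximum of $\|v\|$ on the Euclidean unit spheres of $\Re^m$ and $\Re^n$, respectively. Let $M_4=\max\{\|v\|:v\in\Re^n,\ \|v\|_*=1\}$, and put
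$$g_1=\frac{4M_0}{m_0m_3^2},\qquad g_2=\frac{32M_2^2}{m_0^2m_2^2m_3^2},\qquad g_3=\frac{20M_3}{m_3^2}\max\Big\{M_3,\frac{g_2}{m_2}\Big\},$$
$$g_4=5g_2\max\{1,M_4g_1\},\qquad g_5=6\max\{1,g_4\}.$$

**Corollary 4.1** (Nunez and Freund [6, Theorem 4.1]) *Under the hypotheses of Theorem 4.1,*
$$\|\bar x-x\|\le g_3R,\qquad \|\bar y-y\|_*\le g_4R,\qquad \|\bar s-s\|_*\le g_5(\mu+\|d\|)R,$$
*where*
$$R=\delta\,\frac{\mathcal C(d)^2\mathcal K_\mu(d)^5(\mu+\|d\|)}{\mu^2(1-\alpha)^6}.$$

**Proof:** Since $\mathcal C,\mathcal K\ge1$, we have $R\ge\delta\mathcal K^3/(\mu(1-\alpha)^4)$. It remains to check that $g_3,g_4,g_5\ge20$. First, $g_3\ge20M_3^2/m_3^2\ge20$. Next, the first coordinate vector $e_1\in\Re^n$ satisfies $e_1^Tv\le\|v\|_2\le\|v\|/m_3$ for all $v$, so $m_0\le\|e_1\|_*\le1/m_3$. Hence $g_2\ge32$ and $g_5\ge g_4\ge160$.
**q.e.d.**

For fixed $d$ and $\alpha$, the coefficient of $\delta$ in $R$ has order $\mu^{-2}$ as $\mu\to0$ and order $\mu^4$ as $\mu\to\infty$. In the first bound of Theorem 4.1 the orders are $\mu^{-1}$ and $\mu^2$. A single instance attains both.

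**Proposition 4.1** *Use the $\ell_1$ norm on $\Re^3$ and the absolute value on $\Re$. Let $A=(1,1,0)$, $b=2$, and $c=(0,0,1)^T$. Then $d\in\mathcal F$ and $\rho(d)>0$. For every $\mu>0$, the optimal solutions $x$ of $(P_\mu(d))$ and $\bar x$ of $(P_\mu(\bar d))$ satisfy*
$$\limsup_{\bar d\to d}\frac{\|\bar x-x\|}{\|\bar d-d\|}\ge\max\Big\{\frac2\mu,\ \mu^2\Big\}.$$

**Proof:** For all data near $d$, the point $y=-1$ is strictly dual feasible, and $(\xi,\xi,1)$ is primal feasible for some $\xi$ near 1. So $d$ is interior to $\mathcal F$. Its central point has $x=(1,1,\mu)$ and $y=-\mu$. Let $0<t<1$. Both perturbed solutions below are checked by substitution in (1).

First replace $c$ by $\big(-\frac{\mu t}{1+t},\frac{\mu t}{1-t},1\big)^T$. Then $\bar x=(1+t,1-t,\mu)$ and $\bar y=-\mu$, and the ratio equals $2(1-t)/\mu$.

Next keep $c$, put $\zeta=\mu+2t\mu/(1+t)$, and replace $A$ by $(1,1,-2t/\zeta)$. Then $\bar x=(1+t,1+t,\zeta)$ and $\bar y=-\mu/(1+t)$. Here $\|\bar d-d\|\le2t/\mu$ and $\|\bar x-x\|\ge2t\mu/(1+t)$, so the ratio is at least $\mu^2/(1+t)$.

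Letting $t\to0$ in each case proves the claim.
**q.e.d.**

We make no claim that the powers of $\mathcal C(d)$ or of $1-\alpha$ in Theorem 4.1 are best possible.

## 5 Bounds on changes in solutions as the barrier parameter varies

When the data are fixed and $\mu$ varies, the sums of squared relative changes used in Step 2 can be evaluated exactly. This proves the companion theorem of [6], again with no matrix inverse.

**Theorem 5.1** (Nunez and Freund [6, Theorem 4.2]) *Let $d\in\mathcal F$ with $\rho(d)>0$, and let $\mu,\bar\mu>0$. Let $(x,y,s)$ and $(\bar x,\bar y,\bar s)$ be central points of $(d,\mu)$ and $(d,\bar\mu)$, respectively. Then*
$$\|\bar x-x\|\le g_6T,\qquad \|\bar y-y\|_*\le g_7\,\mathcal C(d)^2T,\qquad \|\bar s-s\|_*\le g_7\,\mathcal C(d)^2\|d\|T,$$
*where $g_6=M_3^2/m_3^2$, $g_7=g_2/8$, and*
$$T=\frac{|\bar\mu-\mu|}{\mu\bar\mu}\,\mathcal K_\mu(d)\mathcal K_{\bar\mu}(d)\|d\|.$$

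**Proof:** Use $\Delta$ as before, and put $\tau=1/\mu-1/\bar\mu$. Since $A\Delta x=0$ and $\Delta s=-A^T\Delta y$, the conditions (1) give
$$\sum_j\frac{(\Delta x_j)^2}{x_j\bar x_j}=\Delta x^T\Big(\frac s\mu-\frac{\bar s}{\bar\mu}\Big)=\tau\,c^T\Delta x,$$
$$\sum_j\frac{(\Delta s_j)^2}{s_j\bar s_j}=\Delta s^T\Big(\frac x\mu-\frac{\bar x}{\bar\mu}\Big)=-\tau\,b^T\Delta y.$$
By Theorem 3.1, $x_j\bar x_j\le\mathcal K_\mu(d)\mathcal K_{\bar\mu}(d)/m_3^2$ and $s_j\bar s_j\le4\|d\|^2\mathcal K_\mu(d)\mathcal K_{\bar\mu}(d)/m_0^2$. Hence
$$\|\Delta x\|^2\le M_3^2\|\Delta x\|_2^2\le g_6T\|\Delta x\|,$$
which bounds $\Delta x$, and
$$\|\Delta s\|_*^2\le\frac{\|\Delta s\|_2^2}{m_3^2}\le\frac{4\|d\|^2T}{m_0^2m_3^2}\|\Delta y\|_*\le g_7\|d\|^2T\|\Delta y\|_*.$$
Apply (3) with $w=0$ and $v=\pm\Delta y$, choosing the sign so that $b^Tv\ge0$. This gives $\rho\|\Delta y\|_*\le\|\Delta s\|_*$, and the last display then yields $\|\Delta y\|_*\le g_7\mathcal C^2T$. Finally, $\|\Delta s\|_*\le\|d\|\|\Delta y\|_*$.
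**q.e.d.**
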